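# How Much Can Localized Martingales Gain in Stochastic Network Calculus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouillard improved the end-to-end bounds of Stochastic Network Calculus by using a martingale at one server of a tandem, and bounds on moment generating functions (MGFs) elsewhere. We determine how much can be deduced from information of this kind. The processes are independent. Some are known to be i.i.d., and the others are only known to obey the MGF bounds of an i.i.d. reference law. We consider non-degenerate tandems with comparable variances, comparably loaded servers and decay rate at most $1/4$. For these, we find the largest possible backlog violation probability, up to a factor independent of the load and of the backlog level. For small decay rates we do the same for the delay. The lower bounds assume that cross traffic alone never overloads a server, and are attained by stationary Markov-modulated processes. In this setting, the localized backlog bound has the optimal power of the level, and MGF bounds alone must lose exactly a square root. Neither of the two restrictions on the position of the martingale can be dropped from that bound. On the other hand, its divergence in heavy traffic can be removed without any martingale.

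## 1 Introduction

Stochastic Network Calculus (SNC) bounds the probability that a backlog or a delay exceeds a target. It needs little information about the traffic, but its bounds can be pessimistic. The pessimism has two possible sources: the computation may be wasteful, or some network with the same description may really behave that badly. A better analysis can only cure the first. This paper separates the two for tandem networks.

**Existing analyses.** MGF-based SNC [3, 4] describes each process by a $(\sigma,\rho)$-constraint and combines Chernoff bounds with the union bound. Its Pay-Multiplexing-Only-Once (PMOO) version is due to Bouillard, Nikolaus and Schmitt [2]. At a single server, martingales avoid the union bound [5, 6, 7], and Ciucu, Poloczek and Schmitt [8] show how large the gain can be for Markov sources.

Bouillard [1] joins the two approaches. The processes crossing one server $h$ are handled by Doob's inequality, and the others enter the proof only through their $(\sigma,\rho)$-constraints. Two conditions are required: the servers before $h$ have constant rates, and no flow leaves before $h$.

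For tandems with fully specified laws, decay rates were found by Ganesh [10] and Lelarge [11]. Ciucu and Mehri [9] prove polynomial-exponential upper bounds whose degree depends on the bottlenecks. To our knowledge, the optimal prefactor was not known when some processes are described only by $(\sigma,\rho)$-constraints, even for one server.

**Contribution of the paper.** Call a process *free* if only its constraint is available. Let $\theta$ be the decay rate, $b$ the backlog level, $x=\theta b$, and $\tau$ the relaxation time of the queues in slots. Under the assumptions of Section 2, we prove that the worst-case violation probability has order
$$x^{\,r-1+\chi/2}\,\min(x,\tau,1/\theta)^{\kappa}\,e^{-x}.$$
Here $r$ is the number of bottlenecks. We have $\chi=1$ if all random processes at the bottlenecks are free, and $\chi=0$ otherwise. The integer $\kappa$ counts the server entrances at which a free process crossing a bottleneck begins or ends. In comparison, the bounds of [2] and [1] have orders $x^r\tau^ne^{-x}$ and $x^{r-1}\tau^{n-1}e^{-x}$ for $n$ servers.

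The main ingredient is a stationary finite-state process that satisfies the constraint for every window and every parameter, and nearly attains the Chernoff bound on many windows, on disjoint events. The other tools are classical: chaining [12], blocking and double sums [13], discretization by monotonicity [14], exponential tilting [15] and the second-moment method [16]. We also show that a constant given in [1] for Markov-modulated processes is too small.

**Organization of the paper.** Section 2 sets up the model and Section 3 states the results. Section 4 discusses the constant of [1], and Section 5 compares our result with the existing bounds. Section 6 contains the proofs of the main results.

## 2 Stochastic Network Calculus framework

Time is discrete and amounts of data are non-negative integers. A *window* is an interval of slots.

| Notation | Meaning |
|---|---|
| $n,\ m,\ r$ | numbers of servers, flows and bottlenecks |
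| $p$; $f_p,\ \ell_p$ | a process; the first and last servers it crosses |
| $\theta$; $u$ | decay rate; a generic MGF parameter |
| $N$; $\tau=1/(N\theta^2)$ | scale of the traffic per slot; relaxation time |
| $x=\theta b$; $R=\min(x,\tau,1/\theta)$ | normalized level; resolution |

### 2.1 Tandem network model

We use the model of [1]. There are $n$ work-conserving servers with additive service processes $S_j$, and $m$ flows with arrival processes $A_i$. Flow $i$ crosses servers $f_i,\dots,\ell_i$, and flow 1 crosses all of them. The set of flows at server $j$ is $\mathrm{Fl}(j)$. Multiplexing is arbitrary, data may cross several servers in one slot, and the network starts empty. A *process* is one of the $A_i$ or $S_j$, and we say that $S_j$ crosses server $j$ only.

Let $D_1$ be the departure process of flow 1. Its backlog and delay are
$$q(t)=A_1(0,t)-D_1(0,t),\qquad d(t)=\inf\{T\ge0: A_1(0,t)\le D_1(0,t+T)\}.$$

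**Theorem 1 (PMOO [2]; see also [1, Theorem 3]).** *With $t_{n+1}=t$,*
$$D_1(0,t)\ge\min_{0\le t_1\le\dots\le t_{n+1}}\Big\{A_1(0,t_1)+\Big[\sum_{j}S_j(t_j,t_{j+1})-\sum_{i\ge2}A_i(t_{f_i},t_{\ell_i+1})\Big]_+\Big\}.$$

### 2.2 Known and free processes

Put $Y_p=A_i$ for a flow and $Y_p=-S_j$ for a server. Each process has a *reference law* for its one-slot increment $y_p$, with $\Gamma_p(u)=\ln\mathbf E[e^{uy_p}]$. The process is *constrained* if
$$\mathbf E[e^{uY_p(s,t)}]\le e^{(t-s)\Gamma_p(u)}\qquad\text{for all } s\le t \text{ and } u\ge0. \tag{1}$$
This is the usual $(\sigma,\rho)$-constraint, with $\sigma=0$, $\rho_{A_i}(u)=\Gamma_{A_i}(u)/u$ and $\rho_{S_j}(u)=-\Gamma_{S_j}(u)/u$.

A process is *random* if its reference law is not constant. We fix a set of *known* processes, containing all the constant ones, and call the others *free*. A family of processes is *admissible* if its members are mutually independent, the known ones are i.i.d. with their reference laws, and the free ones are constrained.

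**Assumption 1 (Reference laws).** There are $L,N\ge1$ and $0<\theta\le1/4$, with $\tau=1/(N\theta^2)\ge1$, such that:

- $(A_1)$ All reference means are at most $LN$ in absolute value, and that of flow 1 is at least $N/L$. For a random process, $\Gamma_p$ is finite on a neighbourhood of $[-1,1]$, and $N/L\le\Gamma_p''\le LN$ on $[-1,1]$.
- $(A_2)$ Let $\gamma_j=\rho_{S_j}(\theta)-\sum_{i\in\mathrm{Fl}(j)}\rho_{A_i}(\theta)$. Either $\gamma_j=0$, and $j$ is a *bottleneck*, or $1/(L\tau)\le\theta\gamma_j\le L/\tau$. The set $\mathcal B$ of bottlenecks has $r\ge1$ elements.
- $(A_3)$ Every bottleneck is crossed by a random process. No two successive elements of $\mathcal B$ are crossed by the same set of random processes.

Thus $\theta$ is the decay rate $\theta^*$ of [1]. Condition $(A_3)$ always holds when the servers are random. The purpose of $L$ is to cover families of networks whose load tends to one. A single network with $0<\theta^*\le1/4$, a non-zero flow 1 and MGFs finite around $[-1,1]$ satisfies $(A_1)$ and $(A_2)$ with $N=1$ and some $L$.

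**Assumption 2 (Cross traffic; used for lower bounds only).**

- $(A_4)$ At each server, the sum of the largest possible reference arrivals of the flows other than flow 1 is at most the smallest possible reference service.

This is automatic when there is no cross traffic.

**Example 1 (Poisson tandem).** Take one flow with reference law Poisson$(N)$ and $n$ servers with reference law Poisson$(Ne^\theta)$. The load is $e^{-\theta}$ and every server is a bottleneck. For $\theta\le1/4$ and $1\le N\le\theta^{-2}$, all the assumptions hold with $L=4$.

Below, $c$, $C$ and $x_0$ are positive constants that depend only on $n,m,L$, and on a parameter $K$ when one appears. They may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

### 2.3 Normalized processes

For a random process, set
$$Z_p(s,t)=Y_p(s,t)-(t-s)\frac{\Gamma_p(\theta)}{\theta},\qquad \Lambda_p(u)=\Gamma_p(u)-u\frac{\Gamma_p(\theta)}{\theta},\qquad \mu_p=\Lambda_p'(\theta).$$
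We drop $p$ when possible. Since $\Lambda(0)=\Lambda(\theta)=0$, each $u\in[0,1]$ satisfies $\Lambda(u)=u(u-\theta)\Lambda''(u')/2$ for some $u'\in[0,1]$. With Taylor's formula at $\theta$, this gives, for $u\in[0,1]$,
$$\frac1{2L\tau}\le\theta\mu\le\frac L{2\tau},\qquad \Lambda(\theta/2)\le-\frac1{8L\tau},\qquad \Lambda(u)\le\frac{LNu^2}2, \tag{2}$$
$$\frac{N(u-\theta)^2}{2L}\le\Lambda(u)-(u-\theta)\mu\le\frac{LN(u-\theta)^2}2. \tag{3}$$
Also $|\Lambda(u)|\le C/\tau$ on $[0,2\theta]$. As $|\Gamma(\theta)/\theta|\le2LN$, the increments of $Z$ are at least $-2LN$ for a flow and at most $2LN$ for a server. We refer to this as *monotonicity*.

Fix a time $t$ and an integer $T\ge0$. Consider the vectors $\mathbf t$ with $0\le t_1\le\dots\le t_{n+1}=t$ and $t_1\le t-T$, and put $k_j=t_{j+1}-t_j$. The window of $p$ is $J_p(\mathbf t)=[t_{f_p},t_{\ell_p+1})$, except that the window of flow 1 is $[t_1,t-T)$. Define
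$$W(\mathbf t)=\sum_{p\text{ random}}Z_p(J_p(\mathbf t))-\sum_j\gamma_jk_j .$$

**Lemma 1.** *If $T=0$ and $b>0$, then $q(t)\ge b$ implies $\max_{\mathbf t}W(\mathbf t)\ge b$. If $b=\rho_{A_1}(\theta)T+1$, then $d(t-T)>T$ implies $\max_{\mathbf t}W(\mathbf t)\ge b$. For an admissible family under $(A_4)$, with flow 1 at the lowest priority, both implications are almost surely equivalences.*

## 3 Optimal bounds for tandem networks

### 3.1 Two results on a single constrained process

For $\lambda\ge1$, let $\delta(\lambda)=\lceil\tau\max(1/\lambda,\theta)\rceil$. The first result says that close windows can share one term of the union bound.

**Proposition 1.** *Consider a constrained random process and a window $J$ of length $k$. Let $M$ be the maximum of $Z$ over the windows whose endpoints are at distance less than $\delta(\lambda)$ from the respective endpoints of $J$. For $u\in[\theta/2,2\theta]$,*
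$$\mathbf E[e^{uM}]\le C\exp\Big(k\Lambda(u)+\frac{Ck}{\lambda\tau}\Big).$$
*If the process is known, then $M\le M_1+M_2$, where $M_1$ and $M_2$ are independent functions of the process, $M_1$ is a sum of at least $k-2\tau$ increments of $Z$, and $\mathbf E[e^{u(M_1+M_2)}]\le Ce^{k\Lambda(u)}$.*

The relevant windows have length of order $x\tau$, so the mesh $\delta(x)$ costs only a constant. The second result shows that windows further apart can each deserve a full Chernoff term.

**Proposition 2.** *Fix a random reference law and $K\ge1$. Put $K_1=2^{16}L^8K$ and $\delta=\lceil K_1\tau\max(1/x,\theta)\rceil$, where $x\ge x_0$. Let $\mathcal G$ be a non-empty set of integers in $[x\tau/K,Kx\tau]$, all congruent modulo $\delta$. Let $H:\mathcal G\to\mathbb R$ satisfy $|H(k)-\mu k|\le K\sqrt x/\theta$.*

*There is a constrained stationary process, modulated by a finite ergodic Markov chain, with events $B(s,k)$ for $s\in\mathbb Z$ and $k\in\mathcal G$, such that:*

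1. *$Z(s,s+k)\ge H(k)$ on $B(s,k)$;*
2. *$ce^{-\theta H(k)}\le\mathbf P(B(s,k))\le e^{-\theta H(k)}$;*
3. *if $s\equiv s'$ modulo $\delta$ and the windows $[s,s+k)$ and $[s',s'+k')$ are distinct and intersect, then $B(s,k)\cap B(s',k')=\emptyset$.*

### 3.2 A two-server tandem

The following informal count for Example 1 with $n=2$ explains the main theorem. It is not used in the proofs.

The level $b$ is mainly reached when $k_1+k_2$ is within $\sqrt x\,\tau$ of a value of order $x\tau$. This region contains about $x^{3/2}$ squares of side $\tau$, and the Chernoff bound at each point is $e^{-x}$. Free processes can attain that bound. One known process spreads the sum by the central limit theorem, which saves a factor $\sqrt x$.

Inside a square, a free process can distinguish about $R$ positions of each variable endpoint of its window. Suppose that the flow and server 1 are known. The only free window is $[t_2,t_3)$, and $t_3$ is fixed, so we get $xRe^{-x}$. If instead the flow and server 2 are known, the free window is $[t_1,t_2)$, and we get $xR^2e^{-x}$. So the position of the martingale matters, even though the two servers have the same description.

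### 3.3 Main theorem for tandem networks

Let $\mathcal F$ be the set of free processes that cross a bottleneck. An index $j\in\{1,\dots,n\}$ is *exposed* if $j=f_p$ or $j=\ell_p+1$ for some $p\in\mathcal F$. Let $\kappa$ be the number of exposed indices. Set $\chi=0$ if a known random process crosses a bottleneck, and $\chi=1$ otherwise. Define
$$\Phi(x)=x^{\,r-1+\chi/2}\,R^{\kappa}\,e^{-x},\qquad R=\min(x,\tau,1/\theta).$$

**Theorem 2.** *Assume $(A_1)$–$(A_3)$. There are constants $c,C,x_0,\theta_0>0$, depending only on $n,m,L$, such that the following holds for $x=\theta b\ge x_0$.*

1. *For every admissible family, every multiplexing and every time $t$, we have $\mathbf P(q(t)\ge b)\le C\,\Phi(x)$.*
2. *Assume also $(A_4)$. There is an admissible family of stationary finite-state Markov-modulated processes, depending on $b$, such that $\mathbf P(q(t)\ge b)\ge c\,\Phi(x)$ for all $t\ge Cx\tau$ when flow 1 has the lowest priority.*
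3. *If $\theta\le\theta_0$, statements 1 and 2 also hold for $\mathbf P(d(t)>T)$, with $b=\rho_{A_1}(\theta)T+1$.*

Hence, under $(A_1)$–$(A_4)$, the best backlog bound that uses only the given information has order $\Phi(x)$, whatever method produces it.

## 4 The martingale constant for Markov-modulated processes

The backlog bound of [1, Theorem 6] contains a constant $\xi$. It is defined as $1/\min\nu$, where $\nu$ is the Perron eigenvector of the exponential transition matrix at server $h$, normalized to have stationary mean 1. The minimum is taken only over the states in which arrivals can exceed service. For one flow, two servers and $h=1$, the bound reads
$$\mathbf P(q(t)\ge b)\le\frac{\xi(u)\,e^{u(\sigma_{S_2}(u)-b)}}{1-e^{-u(\rho_{S_2}(u)-\rho_{A_1}(u))}}, \tag{4}$$
for $u\le\theta_1^*$ and $u<\theta_2^*$, where $\theta_j^*$ is the decay rate of server $j$ alone.

**Proposition 3.** *With this definition of $\xi$, inequality (4) can fail by an arbitrarily large factor, even when server 1 is the only bottleneck.*

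*Proof.* One packet arrives in each slot. Server 1 offers 2 in state On and 0 in state Off. It leaves On with probability $\varepsilon\le1/4$ and leaves Off with probability $1/2$. Server 2 is i.i.d., and offers 0 with probability $1/4$ and 2 otherwise. Thus $\theta_2^*=\ln3$ and $\sigma_{S_2}=0$.

Let $z=e^u=2-2\varepsilon$. The exponential transition matrix of server 1, multiplied by $z$, is
$$\begin{pmatrix}(1-\varepsilon)/z&\varepsilon z\\ 1/(2z)&z/2\end{pmatrix}.$$
It fixes the positive vector $(2z\varepsilon,1)$, so $u=\theta_1^*<\theta_2^*$. The stationary law is $(1,2\varepsilon)/(1+2\varepsilon)$, and arrivals exceed service only in Off. Hence $\xi=2\varepsilon(z+1)/(1+2\varepsilon)\le6\varepsilon$.

The denominator of (4) is $1-z/4-3/(4z)\ge1/8$, so for $b=1$ the right-hand side is at most $32\varepsilon$. But $q(t)\ge1$ whenever server 2 offered nothing in the last slot, which has probability $1/4$. ∎

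The proof of [1, Theorem 5] assumes that the level is first reached by an upward step. When the windows have different endpoints, it can already be reached before the first step. Taking the minimum over all states repairs the argument. For i.i.d. processes $\xi=1$, so the bounds discussed next are unaffected.

## 5 Comparison with the existing bounds

Let $\varphi_j=\sum_{p\text{ crossing }j}\Gamma_p$. In our setting, the backlog bounds of [2] and [1] are
$$P_{\rm PMOO}=\inf_{0<u<\theta}\frac{e^{-ub}}{\prod_j(1-e^{\varphi_j(u)})},\qquad P_h=\inf_{0<u<\theta}\frac{e^{-ub}}{\prod_{j\ne h}(1-e^{\varphi_j(u)})}.$$
The first holds for every admissible family. The proof in [1] gives the second when the processes crossing $h$ are known, under two conditions:

- $(H_6)$ the servers before $h$ have constant rates;
- $(H_7)$ no flow has $\ell_i<h$.

On $(0,\theta)$, Section 2.3 gives $-\varphi_j(u)\asymp Nu(\theta-u)$ for $j\in\mathcal B$, and $-\varphi_j(u)\asymp Nu\theta$ otherwise. These quantities are bounded, so $1-e^{\varphi_j}\asymp-\varphi_j$. For $x\ge2$, the choice $u=\theta-1/b$ is therefore optimal up to a constant, and for $h\in\mathcal B$,
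$$P_{\rm PMOO}\asymp x^r\tau^ne^{-x},\qquad P_h\asymp x^{r-1}\tau^{n-1}e^{-x}.$$
The statements below follow by comparing these orders with Theorem 2.

### 5.1 A fixed network

Under $(A_1)$–$(A_4)$, the worst case has order $b^{r-1+\chi/2}e^{-\theta b}$ as $b\to\infty$. The constraints alone thus lower the PMOO power from $r$ to $r-1/2$, and no further. One known random process at one bottleneck lowers it to $r-1$, which is the power in $P_h$. Knowing every process does not lower it again.

### 5.2 Heavy traffic

Since $R\le x$ and $\kappa\le n$, assumptions $(A_1)$–$(A_3)$ give
$$\mathbf P(q(t)\ge b)\le Cx^{r+n-1/2}e^{-x}\qquad(x\ge x_0)$$
for independent constrained processes, with neither stationarity nor a Markov structure. At fixed $x$ this stays bounded as $\tau\to\infty$. In contrast, $P_{\rm PMOO}$ diverges, and so does $P_h$ when $n\ge2$.

### 5.3 The position of the martingale

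For Example 1, Theorem 2 gives the following orders.

| Known processes | Worst case divided by $e^{-x}$ |
|---|---|
| none | $x^{n-1/2}R^n$ |
| the flow and one server $h\ge2$ | $x^{n-1}R^n$ |
| the flow and server 1 | $x^{n-1}R^{n-1}$ |
| all | $x^{n-1}$ |

Now take an integer $N\ge4$, $\theta=1/N$ and $x\ge\max(N,x_0)$, so that $R=\tau=N$.

**The localized bound can be optimal.** The third row has the order of $P_1$, uniformly in $N$ and $b$. All $n-1$ geometric factors left in [1] are then necessary, up to a constant depending on $n$.

**Condition $(H_6)$ cannot be dropped.** In the second row, $(H_7)$ holds and the processes crossing $h$ are known. Yet the worst case has order $N\,P_h$.

**Condition $(H_7)$ cannot be dropped.** Let $n=h=2$, and give server 1 the constant rate $2N$. Let flow 2 cross server 1 only, with reference law Binomial$(N,1/2)$. Give flow 1 and server 2 Poisson laws with means chosen so that $\gamma_1=\gamma_2=0$. Then $(H_6)$ and $(A_1)$–$(A_4)$ hold, with an absolute $L$. If flow 2 is the only free process, then $r=\kappa=2$ and $\chi=0$. The worst case again has order $N\,P_h$.

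These statements concern the bound in the form that its proof establishes, where any valid constraint may describe a process not crossing $h$.

## 6 Proofs

### 6.1 Proof of Lemma 1 and a local estimate

By the definitions,
$$A_1(t_1,t-T)+\sum_{i\ge2}A_i(t_{f_i},t_{\ell_i+1})-\sum_jS_j(t_j,t_{j+1})=W(\mathbf t)-\rho_{A_1}(\theta)T.$$
Suppose that $A_1(0,t-T)-D_1(0,t)>0$. A minimizer in Theorem 1 then has $t_1\le t-T$, and this difference is at most the displayed quantity. This gives both implications.

Letting $u\to\infty$ in (1) shows that constrained processes obey the almost sure bounds in $(A_4)$. With priority, cross traffic therefore never waits. Flow 1 sees a tandem with the non-negative capacities $S_j-\sum_{i\in\mathrm{Fl}(j)\setminus\{1\}}A_i$. For this tandem, Lindley's recursion gives equality in Theorem 1, which proves the converses. ∎

In the next lemma, a *reference increment* is an increment of some $Z_p$ under its random reference law.

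**Lemma 2.**

*(a) Let $X=X_1+X_2$, where $X_1$ is a sum of $v\ge0$ independent reference increments and $X_2$ is independent of $X_1$. For $u\in[\theta/2,2\theta]$ and real $a$,*
$$\mathbf P(X\ge a)\le C(1+v/\tau)^{-1/2}e^{-ua}\,\mathbf E[e^{uX}].$$

*(b) Let $X$ be a sum of $v\in[x\tau/K,Kx\tau]$ independent reference increments, and let $\bar\mu$ be the sum of their values $\mu_p$. If $x\ge x_0$ and $|a-\bar\mu|\le K\sqrt x/\theta$, then $\mathbf P(X\ge a)\ge cx^{-1/2}e^{-\theta a}$.*

*Proof.* We may assume that $\mathbf E[e^{uX}]<\infty$. Tilt the law by $e^{uX}$, with $u=\theta$ in (b). Independence is preserved, and
$$\mathbf P(X\ge a)=e^{-ua}\,\mathbf E[e^{uX}]\;\widetilde{\mathbf E}\big[e^{-u(X-a)};X\ge a\big].$$
A tilted increment has variance in $[N/L,LN]$. Its centered MGF at $\pm1/(2\sqrt N)$ is at most $e^{L/8}$, so its third absolute central moment is at most $CN^{3/2}$. By the Berry–Esseen theorem, the distribution function of a sum of $v\ge1$ such increments is within $C/\sqrt v$ of the normal one with the same mean and variance. That variance has order $v/(\tau\theta^2)$.

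In (a), every interval of length $1/\theta$ therefore has tilted probability at most $C(1+v/\tau)^{-1/2}$. Summing over consecutive intervals above $a$ gives the claim.

In (b), $\mathbf E[e^{\theta X}]=1$ and the tilted mean is $\bar\mu$. For $1\le K'\le\sqrt x$, the interval $[a,a+K'/\theta]$ has tilted probability at least $(cK'-C)/\sqrt x$. Take for $K'$ a large constant. ∎

### 6.2 Proof of Proposition 1

Put $d=\delta(\lambda)-1\le\tau\max(1/\lambda,\theta)\le\tau$. The case $d=0$ is immediate. Let $J^\circ$ be $J$ with $d$ slots removed at each end, empty if $k<2d$. Changing a length by $2d$ changes its product with $\Lambda(u)$ by at most $C$.

**Case 1: $\lambda\theta>2^{-13}$.** Here $Nd\le C/\theta$. By monotonicity, $M\le Z(J')+C/\theta$, where $J'=J^\circ$ for a server and $J'$ is the union of the windows considered for a flow. Both claims follow.

**Case 2: $\lambda\theta\le2^{-13}$.** Here $d\le\tau/\lambda$. Let $U(I)$ be the maximum of $Z$ over the subwindows of $I$, including the empty one. There are windows $I_1,I_2$ of at most $4d$ slots, disjoint from $J^\circ$, such that
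$$M\le M_1+M_2,\qquad M_1=Z(J^\circ),\qquad M_2=U(I_1)+U(I_2).$$
Write $\|X\|_w=w^{-1}\ln\mathbf E[e^{wX}]$. This is non-decreasing in $w$. By Hölder's inequality, $\|\sum X_i\|_w\le\sum\|X_i\|_{w_i}$ whenever $\sum1/w_i\le1/w$.

To bound $U(I_i)$, enlarge $I_i$ to length $2^a\le8d$ and split it dyadically down to level
$$l^*=\min\big(a,\lceil\log_2(1/(\lambda\theta))\rceil\big).$$
The $2^l$ blocks of level $l$ have length at most $8\tau2^{-l}/\lambda$. Those of level $l^*$ are single slots or have length at most $8/(N\theta)$.

Round a subwindow to the finest grid, outwards for a flow and inwards for a server. By monotonicity, this lowers $Z$ by at most $C/\theta$. The rounded window is a disjoint union of at most two blocks per level. Hence
$$U(I_i)\le C/\theta+2\sum_{l\le l^*}U_l,$$
where $U_l$ is the positive part of the maximum of $Z$ over the blocks of level $l$.

Take $w_l=64\lambda\theta2^{l/2}$, which is at most 1 for $l\le l^*$. By (1) and (2),
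$$\|U_l\|_{w_l}\le\frac{\ln(2^l+1)}{w_l}+\frac{4LNw_l\tau2^{-l}}\lambda\le\frac{C(l+1)2^{-l/2}}\theta .$$
Since $4\sum_l1/w_l\le1/(4\lambda\theta)$, we obtain $\|M_2\|_{4\lambda\theta}\le C/\theta$. For a known process, $M_1$ and $M_2$ are independent, and the second claim follows.

In general, define $w$ by $1/w=1/u-1/(4\lambda\theta)$, so that $u\le w\le u(1+1/\lambda)\le1$. The function $\Lambda(w)/w=\int_0^1\Lambda'(sw)\,ds$ is $LN/2$-Lipschitz. Therefore
$$\|M\|_u\le\|M_1\|_w+\frac C\theta\le|J^\circ|\Big(\frac{\Lambda(u)}u+\frac{LN\theta}\lambda\Big)+\frac C\theta .$$
Multiplying by $u$ gives the first claim. ∎

### 6.3 Proof of Proposition 2

We will use $\tau/\delta\le x/K_1$, $1/(\theta\delta)\le N/K_1$ and $\delta\le2K_1\tau$. For large $x$ we also have $|\mathcal G|\le Cx^2$ and $\theta H(k)\ge cx$.

**Step 1: The bursts.** Let $\psi(v)=(4/\theta)\ln(1+v/\delta)$, a concave and subadditive function. For $k\in\mathcal G$, put $\bar k=k+\delta$ and define $\zeta$ by
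$$\zeta k=H(k)-2\psi(\bar k)+12/\theta.$$
As $\theta\psi(\bar k)\le C\ln x$, we have $|\zeta-\mu|\le C\mu/\sqrt x$. The burst of type $k$ lasts $\bar k$ slots and has profile
$$g(v)=\zeta v+\psi(v)+\psi(\bar k)-\psi(\bar k-v),\qquad0\le v\le\bar k .$$
The terms in $\psi$ make the burst steep at both ends, so that a window loses height when it misses either end. The total height $\bar H=g(\bar k)$ satisfies
$$\theta\bar H\le\theta H(k)+C,\qquad|\bar H-\mu\bar k|\le C\sqrt x/\theta. \tag{5}$$

During the burst, $Y$ has the increments $\lfloor G(v+1)\rfloor-\lfloor G(v)\rfloor$, where $G(v)=g(v)+v\Gamma(\theta)/\theta$. For large $x$, the slope of $g$ is positive and at most
$$\zeta+8N/K_1\le\mu+N/(4L)\le\Lambda'(1/2).$$
So the slope of $G$ lies between $\Gamma(\theta)/\theta$ and $\Gamma'(1/2)$. The increments are therefore non-negative for a flow, non-positive for a server, and at most $y^+=\lceil\Gamma'(1/2)\rceil\le\Gamma'(0)+2LN$.

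Remove $\alpha\ge0$ slots from the start of the burst and $\beta\ge0$ from its end, leaving $v'$ slots. The sum $Z'$ over these slots is within 1 of
$$\zeta v'+\psi(\bar k-\beta)-\psi(\alpha)+\psi(\bar k-\alpha)-\psi(\beta).$$
Consequently,
$$Z'\le\bar H-\zeta(\alpha+\beta)-\psi(\alpha)-\psi(\beta)+1, \tag{6}$$
$$Z'\le\zeta v'+2\psi(v')+1, \tag{7}$$
$$Z'\ge\zeta k+2\psi(\bar k)-4\psi(\delta)-1\ge H(k)\quad\text{if }\alpha+\beta=\delta. \tag{8}$$

**Step 2: The Markov chain.** Outside bursts, $Y$ has the increment $y^-=\lfloor\Gamma'(-1)\rfloor$. It has the required sign, and $y^-\le\Gamma'(0)-N/L$.

The chain has a rest state. From there it starts a burst of type $k$ with probability $w_k=\eta e^{-\theta H(k)}/\delta$, and otherwise stays at rest. The constant $\eta\in(0,1]$ is chosen last. Each burst is followed by a pause of $v_0=\lceil24L^2Kx\tau\rceil$ slots, after which the chain returns to rest. For large $x$,
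$$\bar k\le2Kx\tau,\qquad 2v_0\sum_kw_k\le Cx^4e^{-cx}. \tag{9}$$
The chain is thus well defined, finite and ergodic, and the rest state has stationary probability $\pi_0\ge1/2$. We take its stationary version on $\mathbb Z$. A burst of type $k$ then starts in a given slot with probability $\pi_0w_k$.

Let $B(s,k)$ be the event that a burst of type $k$ starts in $(s-\delta,s]$. Its probability is $\pi_0\eta e^{-\theta H(k)}$, which gives property 2. Property 1 follows from (8). Property 3 holds because two bursts that share a slot coincide. It remains to prove (1).

**Step 3: Calm windows.** Fix $u>0$ and a window $I$ of length $v\ge1$. We must show that $\mathbf E[e^X]\le1$, where
$$X=uY(I)-v\Gamma(u)\le u\big(Y(I)-v\Gamma'(0)\big).$$
Call $I$ *calm* if at most a fraction $1/(6L^2)$ of its slots lie in bursts. The bounds on $y^\pm$ give $X\le-uvN/(2L)$ when $I$ is calm, and $X\le2LuvN$ always.

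Because of the pauses, a window that is not calm meets exactly one burst and has $v\le v_0$. For each type, that burst has at most $2v_0$ possible positions. By (9), the probability $\varepsilon$ that $I$ is not calm is at most $Cx^4e^{-cx}$.

The convex function $s\mapsto(1-\varepsilon)e^{-s/(2L)}+\varepsilon e^{2Ls}$ equals 1 at $s=0$, and is at most 1 at $s=1$ for large $x$. This proves (1) when $uvN\le1$.

When $uvN>1$, calm windows contribute at most $e^{-1/(2L)}$. It then suffices to prove, for $v\le v_0$, that
$$\sum e^{X-\theta H(k)}\le C\delta, \tag{10}$$
where the sum runs over the types and positions of a single burst meeting $I$. Indeed, (10) gives $\mathbf E[e^X]\le e^{-1/(2L)}+C\eta$, which is at most 1 for a small constant $\eta$.

Describe the burst by the signed offsets
$$\alpha=\text{start of }I-\text{start of the burst},\qquad\beta=\text{end of the burst}-\text{end of }I,$$
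so that $\alpha+\beta=\bar k-v$. The overlap has $v'=\bar k-\alpha^+-\beta^+$ slots. Let $Y'$ and $Z'$ be the sums over it, and $X'=uZ'-v'\Lambda(u)=uY'-v'\Gamma(u)$. The other slots of $I$ carry $y^-$, so
$$X\le X'-(\alpha^-+\beta^-)uN/L. \tag{11}$$

**Step 4a: $|u-\theta|\le\theta/(2L)$.** By (2) and (3), $u\zeta-\Lambda(u)\ge0$ for large $x$. Hence (6) gives
$$X'\le u\bar H-\bar k\Lambda(u)-u\psi(\alpha^+)-u\psi(\beta^+)+1 .$$
By (3) and (5),
$$u\bar H-\bar k\Lambda(u)\le\theta\bar H+\frac{L(\bar H-\mu\bar k)^2}{2\bar kN}\le\theta H(k)+C .$$
Here $u\ge\theta/2$ and $uN/L\ge2/\delta$, so (11) yields
$$e^{X-\theta H(k)}\le C\,(1+|\alpha|/\delta)^{-2}(1+|\beta|/\delta)^{-2}.$$
The pair $(\alpha,\beta)$ determines the type and the position. For a given $\alpha$, the offset $\beta$ lies in one residue class modulo $\delta$. Summing over $\beta$ and then over $\alpha$ proves (10).

**Step 4b: $u\le1$ and $e_u:=|u-\theta|>\theta/(2L)$.** Now $u\le3Le_u$, so $u|\zeta-\mu|\le Ne_u^2/(8L)$ for large $x$. Using $\ln(1+s)\le\sqrt s$, we also have
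$$2u\psi(v')\le\frac{24Le_u}\theta\sqrt{\frac{v'}\delta}\le\frac{v'Ne_u^2}{8L}+1152L^3\,\frac\tau\delta .$$
With (7), (3) and (2), this gives
$$X'\le v'\Big(\theta\mu-\frac{Ne_u^2}{4L}\Big)+\frac{1152L^3x}{K_1}+1\le\Big(1-\frac1{8L^4}\Big)\theta\mu\bar k+\frac x{32L^5K}+1 .$$
Since $x/(2LK)\le\theta\mu\bar k\le\theta H(k)+C\sqrt x$, we conclude that
$$X\le X'\le\theta H(k)-cx. \tag{12}$$
The sum in (10) has at most $2v_0|\mathcal G|\le Cx^4\delta$ terms, so (12) proves (10).

**Step 4c: $u>1$.** We again prove (12). If $v'N\ge2L$, then $Y'\le v'\Gamma'(1/2)+1\le v'\Gamma'(1)$. So $X'$ is non-increasing in $u\ge1$, and Step 4b applies at $u=1$.

Suppose that $v'N<2L$. Under the reference law tilted by $e^{3y/4}$, the increment $y$ has mean at least $\Gamma'(1/2)+N/(4L)$ and variance at most $LN$. Since $y$ is an integer, Cantelli's inequality and then Hölder's inequality give
$$c\le\widetilde{\mathbf P}(y\ge y^+)\le\mathbf P(y\ge y^+)^{1/4}\,e^{3\Gamma(1)/4-\Gamma(3/4)}\le\mathbf P(y\ge y^+)^{1/4}e^{CN}.$$
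Thus $\Gamma(u)\ge uy^+-CN$ for all $u\ge0$. As $Y'\le v'y^+$, we get $X'\le Cv'N\le C$, which implies (12) for large $x$. ∎

### 6.4 Proof of Theorem 2

For the delay, $T\le Lb/N=L\theta\,x\tau$. By Lemma 1, it is therefore enough to estimate $\mathbf P(\max_{\mathbf t}W(\mathbf t)\ge b)$ for $0\le T\le\eta_0x\tau$, with a small constant $\eta_0$, and to take $\theta_0=\eta_0/L$.

Sums over $p$ run over random processes, and $\mu_{A_1}=0$ if flow 1 is constant. Put
$$\nu_j=\sum_{p\text{ crossing }j}\mu_p,\qquad\omega(\mathbf t)=\theta\sum_p\mu_p|J_p(\mathbf t)|,\qquad x'=x+\theta\mu_{A_1}T.$$
Then $x\le x'\le2x$ for small $\eta_0$, and
$$\omega(\mathbf t)-x=\theta\sum_j\nu_jk_j-x'. \tag{13}$$
We have $\theta\nu_j\le C/\tau$ for all $j$, and $\theta\nu_j\asymp1/\tau$ for $j\in\mathcal B$.

#### 6.4.1 Upper bound

**Step 1: One cell.** Let $\lambda_0\le x$ be a large constant, fixed below. Cut the range of $t_j$ into intervals of $\delta(x)$ integers if $j$ is exposed, and of $\delta(\lambda_0)$ integers otherwise. This partitions the vectors $\mathbf t$ into cells. Choose a representative $\mathbf t$ in each non-empty cell, and put $k^\circ=\sum_{j\notin\mathcal B}k_j$.

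Within a cell, $\sum_j\gamma_jk_j$ varies by at most $C/\theta$. Apply Proposition 1 with $\lambda=x$ to the processes of $\mathcal F$, and with $\lambda=\lambda_0$ to the others. A free process outside $\mathcal F$ has $|J_p|\le k^\circ$. By independence, for $u\in[\theta/2,2\theta]$, the probability that $W\ge b$ somewhere in the cell is at most
$$C\,a(\mathbf t)\exp\Big(-ub+\sum_p|J_p|\Big(\Lambda_p(u)+\frac C{x\tau}\Big)-\frac{k^\circ}{2L\tau}+\frac{Ck^\circ}{\lambda_0\tau}\Big).$$
If $\chi=1$, this is the Chernoff bound, with $a(\mathbf t)=1$. If $\chi=0$, choose a known random process $p_0$ crossing a bottleneck $h$. Lemma 2(a), with $X_1$ the term $M_1$ of $p_0$, then gives $a(\mathbf t)=(1+|J_{p_0}|/\tau)^{-1/2}$.

Fix $\lambda_0$ so that the last two terms add up to at most $-k^\circ/(4L\tau)$. Take $u=\theta(1\pm x^{-1/2})$, with the sign of $x-\omega$. By (2) and (3), the other terms add up to at most
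$$-x-\frac{|\omega-x|}{\sqrt x}+\frac{C\omega}x\le-x-\frac{|\omega-x|}{2\sqrt x}+C$$
for large $x$. Write $\omega_{\mathcal B}=\theta\sum_{j\in\mathcal B}\nu_jk_j$. By (13), for large $x$ the cell contributes at most
$$C\,a(\mathbf t)\exp\Big(-x-\frac{|\omega_{\mathcal B}-x'|}{2\sqrt x}-\frac{k^\circ}{8L\tau}\Big). \tag{14}$$

**Step 2: Union bound.** Since $\tau/\delta(x)\le R$, each unit cube contains the vector $(k_j/\tau)_j$ of at most $CR^\kappa$ representatives. The exponential in (14) varies by a bounded factor on such a cube. We may therefore compare the sum with an integral, in which the coordinates outside $\mathcal B$ contribute a constant. For $\chi=1$, the total is at most
$$CR^\kappa e^{-x}\int_0^\infty s^{r-1}e^{-|s-x'|/(2\sqrt x)}\,ds\le CR^\kappa x^{r-1/2}e^{-x}.$$

For $\chi=0$, the cells with $\omega_{\mathcal B}<x/2$ contribute at most $CR^\kappa e^{-x}x^re^{-\sqrt x/4}\le CR^\kappa e^{-x}$. In the other cells, $\sum_jk_j\ge cx\tau\ge2T$ for small $\eta_0$. So $|J_{p_0}|\ge k_h/2$, even if $p_0$ is flow 1, and $a(\mathbf t)\le C(1+k_h/\tau)^{-1/2}$. By homogeneity, the integrable weight $(k_h/\tau)^{-1/2}$ replaces $s^{r-1}$ by $Cs^{r-3/2}$ in the integral. The total is at most $CR^\kappa x^{r-1}e^{-x}$.

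#### 6.4.2 Lower bound

All processes will be stationary, so we shift time to have $t_{n+1}=0$. Only the last $Cx\tau$ slots are used. Let $\mathcal N$ be the set of random processes outside $\mathcal F$, and let them be i.i.d. with their reference laws. Put
$$X(\mathbf t)=\sum_{p\in\mathcal N}Z_p(J_p(\mathbf t)).$$
The processes of $\mathcal F$ will be independent processes from Proposition 2, with a constant $K=K(n,m,L)$ and the corresponding mesh $\delta$. For large $x$, the conditions on $K$ below do not involve $K_1$, so $K$ can be fixed first. Note that $\tau/\delta\asymp R$.

**Step 1: A grid of vectors.** Let $\delta'=\delta\lceil\tau/\delta\rceil\asymp\tau$. Put $\delta_j=\delta$ if $j$ is exposed and $\delta_j=\delta'$ otherwise. Let
$$k^*=\frac{x'}{\theta\sum_{j\in\mathcal B}\nu_j}\asymp x\tau,$$
and take $\eta_0$ small enough that $T\le k^*/4$. Let $\mathcal T$ be the set of vectors with $t_j\in\delta_j\mathbb Z$ for all $j\le n$ and
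$$0\le k_j<\delta'\ \ (j\notin\mathcal B),\qquad|k_j-k^*|\le\frac{k^*}{8n}\ \ (j\in\mathcal B),\qquad|\omega(\mathbf t)-x|\le\sqrt x .$$

To count them, choose $t_n,\dots,t_1$ in this order.

- An index outside $\mathcal B$ has $\delta'/\delta_j$ choices, and affects $\omega$ by at most $C$.
- For each bottleneck except the most upstream one, require $|k_j-k^*|\le\varepsilon k^*$ with a small constant $\varepsilon$. This leaves at least $cx\tau/\delta_j$ choices.
- By (13), at least $c\sqrt x\,\tau/\delta_j$ choices at the most upstream bottleneck then meet the remaining conditions.

Hence
$$|\mathcal T|\ge c\,x^{r-1/2}R^\kappa. \tag{15}$$

Every coordinate of a vector of $\mathcal T$ is within $k^*/4$ of that of the vector with $k_j=k^*$ on $\mathcal B$ and $k_j=0$ elsewhere. So if $p$ crosses a bottleneck, its windows $J_p(\mathbf t)$, $\mathbf t\in\mathcal T$, share at least $k^*/4$ slots and have length at most $2nk^*$. For $p\in\mathcal F$, they start in $\delta\mathbb Z$ and their lengths are congruent modulo $\delta$. We use these lengths as the set $\mathcal G$ for $p$.

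Given heights $H_p$, let $B(\mathbf t)$ be the intersection, over $p\in\mathcal F$, of the events of Proposition 2 for the windows $J_p(\mathbf t)$. Put $\Sigma(\mathbf t)=\sum_{p\in\mathcal F}H_p(|J_p(\mathbf t)|)$. Then $\mathbf P(B(\mathbf t))\asymp e^{-\theta\Sigma(\mathbf t)}$.

Write $\mathbf t\sim\mathbf t'$ if the two vectors agree at all exposed indices. In that case $B(\mathbf t)=B(\mathbf t')$. Otherwise these events are disjoint, by property 3.

We now define events $E(\mathbf t)\subseteq B(\mathbf t)$ on which $W(\mathbf t)\ge b$.

**Step 2a: The case $\chi=0$.** Take $H_p(k)=\mu_pk$. Choose a constant $K_2$ with $\sum_j\gamma_jk_j\le K_2/\theta$ on $\mathcal T$, and set
$$E(\mathbf t)=B(\mathbf t)\cap\{X(\mathbf t)\ge b+K_2/\theta-\Sigma(\mathbf t)\}.$$
The threshold is within $2\sqrt x/\theta$ of $\sum_{p\in\mathcal N}\mu_p|J_p|$. Some process of $\mathcal N$ crosses a bottleneck, so Lemma 2(b) gives $\mathbf P(E(\mathbf t))\ge cx^{-1/2}e^{-x}$.

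For $\mathbf t\sim\mathbf t'$ the thresholds agree, and on $E(\mathbf t)\cap E(\mathbf t')$ the average $\bar X=(X(\mathbf t)+X(\mathbf t'))/2$ reaches them. Put
$$\mathrm{dist}(\mathbf t,\mathbf t')=\sum_{p\in\mathcal N}|J_p(\mathbf t)\,\triangle\,J_p(\mathbf t')|.$$
In $\bar X$, this many increments have coefficient $1/2$. The others, at least $k^*/4$ in number, have coefficient 1. Since $\Lambda_p(\theta)=0$, Lemma 2(a) and (2) give
$$\mathbf P(E(\mathbf t)\cap E(\mathbf t'))\le Cx^{-1/2}e^{-x}\,e^{-\mathrm{dist}(\mathbf t,\mathbf t')/(8L\tau)}. \tag{16}$$

**Step 2b: The case $\chi=1$.** The windows of $\mathcal N$ now have length at most $n\delta'$. The mean and the standard deviation of $X(\mathbf t)$ are thus $O(1/\theta)$. By Chebyshev's inequality, there is a constant $K_2$ such that
$$E'(\mathbf t)=\Big\{X(\mathbf t)-\sum_j\gamma_jk_j\ge-K_2/\theta\Big\}$$
has probability at least $1/2$.

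We round the heights so that independent bursts add up to the right level. Let $\Delta=b/\lceil\sqrt x\rceil$, and let $H_p(k)$ be a multiple of $\Delta$ nearest to $\mu_pk$. For large $x$ and $\mathbf t\in\mathcal T$, the difference $\Sigma(\mathbf t)-b$ is a multiple of $\Delta$ of absolute value at most $(n+m+3)\Delta$. It therefore takes the same value $i\Delta$ on a constant fraction of $\mathcal T$. Replace $\mathcal T$ by this subset, which preserves (15).

The set $\mathcal F$ is non-empty by $(A_3)$. Add $K_2/\theta-i\Delta$ to the heights of one of its processes. Then $\Sigma(\mathbf t)=b+K_2/\theta$ on $\mathcal T$, and $|H_p(k)-\mu_pk|\le(n+m+5)\sqrt x/\theta$, as Proposition 2 requires. With $E(\mathbf t)=B(\mathbf t)\cap E'(\mathbf t)$, we get $\mathbf P(E(\mathbf t))\asymp e^{-x}$.

**Step 3: Second moment.** Let $j_1<\dots<j_r$ be the bottlenecks, and set $j_0=0$. Divide the indices into the groups $\{j_{i-1}+1,\dots,j_i\}$ for $1\le i\le r$, and a last group containing $n+1$. On $\mathcal T$, coordinates in the same group differ by at most $n\delta'$.

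Each of the first $r$ groups contains an index $j\in\{f_p,\ell_p+1\}$ for some random process $p$ that crosses a bottleneck. For the first group, take any random process crossing $j_1$. For the $i$-th group, $(A_3)$ provides a random process crossing exactly one of $j_{i-1}$ and $j_i$. Mark one such index in each of these groups.

Fix $\mathbf t$ and consider $\mathbf t'\sim\mathbf t$. Once its marked coordinates are given, $\mathbf t'$ has at most $C$ possible values. At an exposed marked index, $t'_j=t_j$. At any other marked index, the corresponding process lies in $\mathcal N$ and its two windows intersect. So $\mathrm{dist}(\mathbf t,\mathbf t')\ge|t_j-t'_j|$, where $t_j-t'_j\in\delta'\mathbb Z$.

If $\chi=0$, the sum of (16) over $\mathbf t'$ is therefore bounded by a product of geometric series. If $\chi=1$, all marked indices are exposed, and at most $C$ vectors $\mathbf t'$ contribute. In both cases, with $\varpi=x^{-(1-\chi)/2}e^{-x}$,
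$$\mathbf P(E(\mathbf t))\ge c\varpi,\qquad\sum_{\mathbf t'\in\mathcal T}\mathbf P(E(\mathbf t)\cap E(\mathbf t'))\le C\varpi .$$
The Cauchy–Schwarz inequality and (15) now give
$$\mathbf P\Big(\max_{\mathbf t}W(\mathbf t)\ge b\Big)\ge\frac{\big(\sum_{\mathbf t}\mathbf P(E(\mathbf t))\big)^2}{\sum_{\mathbf t,\mathbf t'}\mathbf P(E(\mathbf t)\cap E(\mathbf t'))}\ge c\,|\mathcal T|\,\varpi\ge c\,\Phi(x).\qquad∎$$

## 7 Conclusion

Under $(A_1)$–$(A_4)$, we have determined the order of the best backlog bound for every division of the processes into known and free ones, and that of the best delay bound for small decay rates. For a fixed network, the localized martingale bound already has the optimal power of the backlog level. When the load varies, the room for improvement depends on where the free processes begin and end.

Our constants are not optimized and depend on the size of the network, so we claim no numerical gain at moderate levels. We have not treated known processes that are Markov-modulated rather than i.i.d., or servers with very different time scales. Lower bounds without $(A_4)$ also remain open.
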